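# Limit laws for multiple-set canonical coefficients in high dimension, with arbitrarily dependent coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We obtain the joint limit law of the leading empirical coefficients of multiple-set linear canonical analysis (MSLCA) when the dimension may be proportional to the sample size. The number of sets may grow, the cross-covariances may have full rank, and no independence is assumed among the coordinates. The moment assumption is uniform integrability of the fourth powers of linear forms. Above a level described by matrix inequalities on the law of one observation, the coefficients fluctuate at rate $n^{-1/2}$ like the eigenvalues of Gaussian matrices, whose means and covariances we compute. In fixed dimension this is Nkiet's theorem. For cross-covariances of bounded rank and sets with concentrated norms, it holds down to the Gaussian phase transition.

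## 1 Introduction

MSLCA summarizes the linear relations among $K\ge2$ random vectors by the eigenvalues of one matrix, the canonical coefficients (Kettenring (1971)). Nkiet (2017, Theorems 3.2 and 3.3) found the joint limit law of their estimators for any fixed distribution with finite fourth moments. In growing dimension, limit laws are known in special models. For two sets with cross-covariance of bounded rank, Bao et al. (2019) treated Gaussian data. Yang (2022), the closest work to ours, treated a signal-plus-noise model with independent entries and $8+\varepsilon$ noise moments (all moments when coefficients nearly coincide). See Bykhovskaya and Gorin (2023) and Pu et al. (2026) for the canonical directions. Morales-Jimenez et al. (2021) treated sets of size one in a spiked model, and Bao et al. (2024) treated linear spectral statistics of independent sets. For one covariance matrix, Fan et al. (2026) proved local laws with dependent coordinates under concentration of quadratic forms. We know of no limit law for the leading coefficients of three or more large correlated sets, nor, even for two sets, for arbitrarily dependent coordinates.

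This paper gives such a law. Section 2 defines the deterministic quantities that replace the canonical coefficients in high dimension. Section 3 proves convergence in probability, asymptotic normality of a resolvent, and then the main result, Theorem 3.3. Section 4 verifies its hypothesis in two cases. The first contains Nkiet's theorem and extends its limit law, after recentering, to dimension $o(n)$. The second contains the models of Bao et al. (2019) and Yang (2022), and shows that the hypothesis is sharp for Gaussian data. Coefficients that do not separate from the bulk are not studied.

Several tools are adapted from earlier work. Definition 2.1 is modelled on the variational formula of Lehner (1999). The auxiliary Lemma 3.1 uses the barrier method of Batson et al. (2012) and Srivastava and Vershynin (2013), with shifts as in Chafaï and Tikhomirov (2018). Our interpolation is of the kind used by Cheng and Montanari (2024), and the martingale decomposition follows Bai and Silverstein (2004). The reduction to a matrix of fixed size follows Benaych-Georges and Nadakuditi (2011) and Knowles and Yin (2014).

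## 2 Multiple-set linear canonical analysis in growing dimension

Let $X=(X_1,\dots,X_K)$, with $X_k\in\mathbb R^{p_k}$ and $q=\sum_kp_k$. We also regard $X_k$ as a vector of $\mathbb R^q$, padded with zeros. Write the covariance matrix as $V=(V_{k\ell})=\Phi+\Psi$, where $\Phi$ is its block diagonal part, assumed invertible. The canonical coefficients $\rho_1\ge\dots\ge\rho_q$ are the eigenvalues of $T=\Phi^{-1/2}\Psi\Phi^{-1/2}$. Their estimators $\widehat\rho_j$ are defined likewise from the empirical covariance matrix $\widehat\Phi+\widehat\Psi$, centered at the sample mean, of $n$ independent copies $X^{(i)}$.

Both are invariant under invertible affine maps of each set, so we take $\mathbb EX=0$ and $\Phi=I$. The integers $K,p_k$ and the law of $X$ may depend on $n$. We assume throughout:

**(A)** $q=O(n)$, and the variables $\langle u,X\rangle^4$, for $\|u\|=1$ and $n\ge1$, are uniformly integrable.

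For a fixed law, (A) just means $\mathbb E\|X\|^4<\infty$.

The operator, Frobenius and trace norms are $\|\cdot\|,\|\cdot\|_2,\|\cdot\|_1$, and $\langle A,B\rangle=\operatorname{tr}A^TB$. The vector $\Delta(A)=(\Delta_j(A))$ lists the eigenvalues of $A$ in nonincreasing order, with $\Delta_j(A)=0$ beyond its size. Scalars stand for multiples of the identity. The positive constants $c,C$ do not depend on $n$, which is large, and "w.h.p." means with probability tending to one. All parameters may depend on $n$, so the estimates are uniform in them.

Put $d=q+K+1$, and let $e_0,\dots,e_K$ be the canonical basis of $\mathbb R^{K+1}$. Let $Y$ be the $d\times(K+1)$ matrix with columns $Y^0=(X,e_0)$ and $Y^k=(X_k,e_k)$. A subscript $i$ refers to the $i$-th observation. For $\rho>-1$, set
$$J_\rho=\frac{1+\rho}{2+\rho}I-e_0e_0^T,\qquad H_\rho=YJ_\rho Y^T,\qquad \widehat M_\rho=\frac1n\sum_{i=1}^nH_{\rho,i}.$$
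The lower right block of $\widehat M_\rho$ is $J_\rho$, and its Schur complement is $(\rho\widehat\Phi-\widehat\Psi)/(2+\rho)$. So, if $\widehat\Phi\succ0$,
$$\widehat M_\rho\text{ has exactly }1+\#\{j:\widehat\rho_j>\rho\}\text{ negative eigenvalues}.\tag{1}$$

More generally, let $H=YJY^T$, with $J$ deterministic and diagonal, and $J,J^{-1}$ bounded. If $W\succ0$ and $W+H/n\succ0$, put $H[W]=H-H(nW+H)^{-1}H$. Then
$$x^TH[W]x=\min_z\{z^THz+n(x-z)^TW(x-z)\}.$$
Hence $H[W]$ is nondecreasing in $H$ and $W$, concave in $W$, and at most $H$. With $\Gamma=Y^TW^{-1}Y/n$, the Woodbury identity gives
$$H[W]=YQ(\Gamma)Y^T,\qquad Q(\Gamma)=(J^{-1}+\Gamma)^{-1}=J-JY^T(nW+H)^{-1}YJ,\tag{2}$$
$$(W+H/n)^{-1}=W^{-1}-n^{-1}W^{-1}H[W]W^{-1}.\tag{3}$$

The condition $W+H/n\succ0$ is equivalent to $I+\Gamma^{1/2}J\Gamma^{1/2}\succ0$, and we then call $\Gamma$ *feasible*. If $0\preceq\Gamma_1\preceq\Gamma_2$ and $\Gamma_2$ is feasible, so is $\Gamma_1$, because $\Gamma_1^{1/2}=\Gamma_2^{1/2}O$ with $\|O\|\le1$. Differentiating along segments shows that $Q$ is nonincreasing on feasible matrices. By continuity it has the inertia of $J$.

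**Definition 2.1.** *A fixed number $\rho_*>-1$ is admissible if there are $\delta>0$ and, for large $n$,*

- *an event $\Omega$ determined by $X$, with $nP(\Omega^c)\to0$, on which $\|X\|^2\le Cn$;*
- *deterministic matrices $W_*\succeq\delta$ and $U$ of bounded norm, $U$ having a fixed number of columns,*

*such that, with $\mathcal B_\rho(W)=\mathbb E(1_\Omega H_\rho[W])$,*
$$W_*+H_{\rho_*}/n\succeq\delta\ \text{ on }\Omega,\qquad UU^T+\mathcal B_{\rho_*}(W_*)\succeq W_*+\delta.\tag{4}$$

**Remark 2.1.** The second inequality says that $\mathcal B_{\rho_*}(W_*)-W_*$ is positive apart from boundedly many directions. By monotonicity, (4) persists for $\rho\ge\rho_*$.

Until Section 4, $\rho_*$ is admissible and $\rho,\rho'$ lie in a bounded subinterval of $[\rho_*,\infty)$. We replace $Y$ by $1_\Omega Y$, which w.h.p. changes none of the $n$ observations. Thus $\|Y\|_2^2\le Cn$ and $c\preceq\mathbb EYY^T\preceq C$.

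By (A), there is a concave, nondecreasing, unbounded function $h$ with $h(0)=0$ such that
$$\psi(x)=x^2\big(1+h(\log^+x)\big)$$
satisfies $\mathbb E\psi(\langle u,X\rangle^2)\le C$ for unit $u$. Note that $\psi(xy)\le\psi(x)\psi(y)$. Call $\chi\ge0$ *tame* given a $\sigma$-field $\mathcal F$ if $\mathbb E(\psi(\chi)\mid\mathcal F)\le C$. The letter $\chi$ denotes such variables. Products of two tame variables are uniformly integrable.

**Lemma 2.1.**

*(i) Sums and geometric means of two tame variables are tame. So are averages and quadratic means of tame variables.*

*(ii) If $A$ is independent of $Y$, then $\|AY\|_2^2\le\chi\|A\|_2^2$ and $\|Y^TAY\|_1\le\chi\|A\|_1$, with $\chi$ tame given $A$.*

*(iii) Let $f_i\ge0$ be adapted to $(\mathcal F_i)$, and let $\chi_i$ be tame given $\mathcal F_{i-1}$. Suppose that $|d_i|\le n^{-1}f_{i-1}\chi_i$, or that the $d_i$ are martingale differences with $|d_i|\le n^{-1/2}f_{i-1}\chi_i$. Then, for $t\le n$,*
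$$\mathbb E\psi\Big(\Big|\sum_{i\le t}d_i\Big|\Big)\le\frac Cn\sum_{i<t}\mathbb E\psi(f_i).$$

*Proof.* Let $\zeta\ge0$ and $s^2=\mathbb E\zeta^2$. The event $\{\zeta\ge s/2\}$ carries at least $3/4$ of $\mathbb E\zeta^2$, so $\psi(s)\le C\mathbb E\psi(\zeta)$. This gives (i) and the first case of (iii).

For unit $x$, the variable $\|Y^Tx\|^2$ is at most a constant times an average of $1$ and of variables $\langle u,X\rangle^2$ with $\|u\|=1$. A singular value decomposition of $A$ then gives (ii).

Finally, since $\psi(2x)\le C\psi(x)$, Theorem 21.1 of Burkholder (1973) bounds the martingale expression by
$$C\mathbb E\psi\Big(\Big(\sum_i\mathbb E(d_i^2\mid\mathcal F_{i-1})\Big)^{1/2}\Big)+C\sum_i\mathbb E\psi(|d_i|).$$
Apply the first observation to the first term, and $\psi(n^{-1/2}f\chi)\le n^{-1}\psi(f)\psi(\chi)$ to the second. $\square$

**Theorem 2.1.** *The equation*
$$W=UU^T+\mathcal B_\rho(W)\tag{5}$$
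*has a unique solution $W_\rho\succeq W_*$. It satisfies $W_\rho\succeq W_*+\delta$, is nondecreasing in $\rho$, and is bounded together with its first two derivatives. Iteration from $W_*$ converges to it at a geometric rate independent of $n$.*

*Put $G_\rho=W_\rho^{-1}$, $\widetilde H_\rho=H_\rho[W_\rho]$ and $B_\rho=\mathbb E\widetilde H_\rho$. For $0\le s\le1$, define maps on $d\times d$ matrices by*
$$\mathcal G(A)=G_\rho AG_{\rho'},\qquad\mathcal S(A)=n^{-1}\mathbb E(\widetilde H_\rho A\widetilde H_{\rho'}),\qquad\mathcal P_s=\sum_{m\ge0}s^m(\mathcal G\mathcal S)^m\mathcal G.$$
*They are self-adjoint and bounded for the operator and trace norms. The series converges geometrically, and*
$$\|\mathcal S(A)\|\le C\|A\|_1/n,\qquad\partial_s\mathcal P_s=\mathcal P_s\mathcal S\mathcal P_s.\tag{6}$$

*Proof.* The iterates increase by (4), and are bounded above by $UU^T+\mathbb EH_\rho$. Their limit solves (5) and is nondecreasing in $\rho$. Any solution $W\succeq W_*$ is bounded and satisfies $W-W_*\succeq\delta\succeq c(W-W_*)$. By concavity and induction, the $m$-th iterate is at least $W-(1-c)^m(W-W_*)$. This gives uniqueness and the rate.

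The derivative of $\mathcal B_\rho$ at $W=W_\rho$ is the positive map $\mathcal L=\mathcal S\mathcal G$, taken with $\rho'=\rho$. By concavity,
$$\mathcal L(W-W_*)\preceq\mathcal B_\rho(W)-\mathcal B_\rho(W_*)\preceq(1-c)(W-W_*).$$
Hence $\|\mathcal L^m(I)\|\le C(1-c)^m$. By (2), $Q$ and its derivatives are bounded, so the implicit function theorem bounds the derivatives of $W_\rho$.

Next, $|x^T\mathcal S(A)y|\le Cn^{-1}\mathbb E(\|Y^Tx\|\,\|Y^TAY\|\,\|Y^Ty\|)$, whence $\|\mathcal S(A)\|\le C\min(\|A\|,\|A\|_1/n)$. Also $(\mathcal S\mathcal G)^m(A)=\mathbb E(\Pi_\rho A\Pi_{\rho'}^T)$, where
$$\Pi_\rho=n^{-m/2}\widetilde H_{\rho,1}G_\rho\cdots\widetilde H_{\rho,m}G_\rho,\qquad\mathbb E\Pi_\rho\Pi_\rho^T=\mathcal L^m(I).$$
The Cauchy–Schwarz inequality gives geometric decay. Self-adjointness is immediate, and the trace norm bounds follow by duality. Termwise differentiation completes (6). $\square$

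We write $\mathcal P_s^{\rho\rho'}$, and so on, when the parameters must be shown.

**Definition 2.2.** *The $j$-th effective coefficient $\theta_j$ is the supremum of the $\rho\ge\rho_*$ for which $B_\rho$ has at least $j+1$ negative eigenvalues. If there is no such $\rho$, then $\theta_j=\rho_*$.*

## 3 Estimation and asymptotic theory

We write $\mathbb E_t$ and $P_t$ for conditioning on the first $t$ observations.

### 3.1 Convergence in probability

**Lemma 3.1.** *Let $H=YJY^T$ be as in (2). Let $W\succeq c$ be deterministic, with $W+H/n\succeq c$ almost surely. For each $\eta>0$, w.h.p.,*
$$\frac1n\sum_{i\le t}H_i\succeq\frac tn\,\mathbb E(H[W])-W-\eta\qquad\text{for all }t\le n.$$

*Proof.* Fix a small $\varepsilon$ and a large $R$. The constant $C_0$ will depend on neither. For $\Gamma=Y^TW^{-1}Y/n$ the matrix $Q(\Gamma)$ is bounded, so $\Gamma+\varepsilon$ is feasible by continuity. Therefore, if $N\succ0$ and $Y^T(N^{-1}-W^{-1})Y\preceq\varepsilon n$, then
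$$N+H/n\succ0,\qquad H[N]=YQY^T\ \text{ with }\ Q(\Gamma)-C_0\varepsilon\preceq Q\preceq J.\tag{7}$$

Starting from $N_0=W$, we construct $N_t\succ0$ such that $G_t=N_t^{-1}$ satisfies $\|G_t\|_2^2\le Rn$. At step $t+1$, write $G,Y,H$ for $G_t,Y_{t+1},H_{t+1}$, and put
$$\mathcal E_t=\{Y^T(G-G_0)Y\preceq\varepsilon n\},\qquad B_t=\mathbb E_t(1_{\mathcal E_t}H[N_t]),$$
$$N'=N_t+1_{\mathcal E_t}H/n,\qquad N''=N'-B_t/n.$$
Then $\|B_t\|\le C$. On $\mathcal E_t$ we have $\|GY\|^2\le\|G\|\,\|Y^TGY\|\le Cn^{3/2}$. By (3) and (7), $N'$ and $N''$ are positive definite, with inverses $G',G''$ of norm $O(\sqrt n)$. Set $N_{t+1}=N''+s_t$, with the least $s_t\ge0$ for which $\|G_{t+1}\|_2^2\le Rn$.

Let $z$ depend on the past. Then $\|(G'-G)z\|\le Cn^{-1}1_{\mathcal E_t}\|GY\|\,\|Y^TGz\|$ and $\|(G''-G')z\|\le Cn^{-1/2}\|G'z\|$. Bounding $\|GY\|^2$ by $\chi n$ or by $Cn^{3/2}$, we get for $\bar G\in\{G',G''\}$
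$$\|(\bar G-G)z\|\le n^{-1/2}\chi\|Gz\|,\qquad\|(\bar G-G)z\|^2\le n^{-1/2}\chi\|Gz\|^2,\tag{8}$$
with $\chi$ tame given the past. Moreover $G''-G=\mu_t+r_t$, where
$$\mu_t=-n^{-1}G(1_{\mathcal E_t}H[N_t]-B_t)G,\qquad r_t=n^{-1}\{G'B_t(G''-G)+(G'-G)B_tG\}.\tag{9}$$
Here $\mathbb E_t\mu_t=0$. Fix a unit vector $x$ and put $f_t=\|G_tx\|^2$. By (8),
$$|x^T\mu_tx|\le n^{-1}\chi f_t,\qquad\|r_tx\|\le n^{-1}\chi f_t^{1/2},\qquad|x^Tr_tx|\le n^{-3/2}\chi f_t.$$

The variable $\iota_t=\|G''x\|^2-f_t$ thus satisfies $|\iota_t|\le n^{-1/2}\chi f_t$ and $\mathbb E_t\iota_t\le Cf_t/n$. As $f_{t+1}\le f_t+\iota_t$, Lemma 2.1(iii) and Gronwall's inequality give $\mathbb E\psi(f_t)\le C$.

Put $Z_t=\sum_{i<t}(\mu_i+r_i)$, so that $G_t\preceq G_0+Z_t$. By Lemma 2.1(iii) and polarization, $\sqrt n|x^TZ_ty|$ is tame for unit $x,y$. Condition on $Y_{t+1}$ and take a quadratic mean over pairs of its columns. This shows that $n^{-1/2}\|Y_{t+1}^TZ_tY_{t+1}\|_2$ is tame. Hence
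$$P(\mathcal E_t^c)\le C/\psi(\varepsilon\sqrt n)=o(1/n).$$

The shift $s_t$ lowers the trace of the inverse by $\int_0^{s_t}\operatorname{tr}(N''+s)^{-2}ds\ge Rns_t$. Since $\mathbb E\operatorname{tr}Z_n=O(\sqrt n)$, we get $\mathbb E\sum_ts_t\le C_0/R+o(1)$. By (7),
$$B_t\succeq\mathbb E(H[W])-C_0\varepsilon-C_0P_t(\mathcal E_t^c)^{1/2}.$$
W.h.p. all the $\mathcal E_t$ occur, and then $0\prec N_t=W+n^{-1}\sum_{i<t}(H_{i+1}-B_i)+\sum_{i<t}s_i$. Take $\varepsilon$ small, and let $n$ and then $R$ tend to infinity. $\square$

We now drop the subscript $\rho$ and extend the sample to an infinite sequence. For an index set $I$ with $|I|\le n$, put
$$N_I=W+\frac1n\sum_{i\in I}(H_i-B).$$
With $[t]=\{1,\dots,t\}$, we have $N_{[n]}=\widehat M_\rho+UU^T$. Lemma 3.1, applied with $W_*$, gives w.h.p., for $s=t/n$,
$$N_{[t]}\succeq(1-s)(W-W_*)+s\{UU^T+\mathcal B_\rho(W_*)-W_*\}-\delta/2\succeq\delta/2.$$
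Applied with $J=-I$ and a large multiple of the identity, it shows that $\widehat S=n^{-1}\sum_{i\le n}Y_iY_i^T$ is bounded w.h.p. So the event
$$\mathcal O=\{\delta/2\preceq N_{[t]}\preceq C_1\text{ for all }t\le n\}$$
has probability tending to one, for some constant $C_1$.

Choose $\phi\in C_c^\infty(\mathbb R)$ equal to $1/x$ on $[\delta/4,2C_1]$, and put
$$g_I=\phi(N_I),\qquad\xi_I(x,y)=\sqrt n\,x^T(g_I-\mathbb Eg_I)y,\qquad\widehat G_\rho=(\widehat M_\rho+UU^T)^{-1}.$$
On $\mathcal O$ we have $\widehat G_\rho=g_{[n]}$.

**Lemma 3.2.** *Let $x,y$ be unit vectors.*

*(i) For $i\in I$, $\ |x^T(g_I-g_{I\setminus i})y|+\|(g_I-g_{I\setminus i})x\|^2\le\chi/n$, with $\chi$ tame given the other observations. Here $x,y$ may depend on those observations.*

*(ii) $|\xi_I(x,y)|$ is tame. A bounded multilinear form in a fixed number of vectors $g_{I_a}x_a$, possibly with different values of $\rho$, has variance $O(1/n)$.*

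*(iii) The matrices $m_t=\sqrt n(\mathbb Eg_{[t]}-G)$ are bounded, and in operator norm*
$$m_t=\frac1n\sum_{i<t}\mathbb E\Big(g_{[i]}\,\mathcal S\big(\sqrt n(g_{[i]}-G)\big)\,g_{[i]}\Big)+o(1).\tag{10}$$

*(iv) With $g=g_{I\setminus i}$, and with errors tending to zero in $L^2$,*
$$n\,x^T(g_I-g)y=-x^Tg(\widetilde H_i-B)gy+o(1),\qquad\sqrt n(g_I-g)x=-n^{-1/2}g\widetilde H_igx+o(1).$$

*Proof.* (i) The Helffer–Sjöstrand formula gives $\phi(N)=\int(N-z)^{-1}d\nu(z)$, where $\nu$ is a compactly supported complex measure with $\int|\operatorname{Im}z|^{-k}d|\nu|<\infty$ for all $k$. So subtracting $B/n$ changes $\phi(N)$ by $O(1/n)$. Adding $H_i/n$ changes the resolvent $R_z$ of $N_{I\setminus i}$ by $-n^{-1}R_zY_iQ_zY_i^TR_z$, where $\|Q_z\|\le C/|\operatorname{Im}z|$ by the last expression in (2). Apply Lemma 2.1 and integrate.

(ii) For the first claim, apply Lemma 2.1(iii) to the Doob martingale of $\xi_I$. For the second, removing one observation changes the form by at most $\chi/n$. Indeed, the first bound in (i) controls the terms linear in the increments, and the second controls the others. The Efron–Stein inequality concludes.

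(iii) Put $g=g_{[i-1]}$ and $D_i=Y_i^T(g-G)Y_i/n$. By (ii) and a quadratic mean over pairs of columns,
$$\sqrt n\|D_i\|\le\chi+C\|m_{i-1}\|.$$
On $\mathcal O$, the calculation (9) gives
$$g_{[i]}-g=-n^{-1}g(H_i[N_{[i-1]}]-B)g+r_i,\qquad\|r_i\|\le C/n,\quad|x^Tr_iy|\le\chi/n^2.\tag{11}$$
These bounds follow as in (i), all inverses now being bounded. By (2), on $\mathcal O$,
$$H_i[N_{[i-1]}]=\widetilde H_i-Y_iQ_iD_iQ_i'Y_i^T,$$
where $\widetilde H_i=Y_iQ_iY_i^T$, both $Q_i$ and $Q_i'$ are bounded, and $\|Q_i'-Q_i\|\le C\|D_i\|$. Summing (11), we find that on $\mathcal O$ the variable $x^Tm_ty+\xi_{[t]}(x,y)$ equals
$$\zeta=-\frac1{\sqrt n}\sum_{i\le t}x^Tg_{[i-1]}(\widetilde H_i-B)g_{[i-1]}y+\frac{1_{\mathcal O}}{\sqrt n}\sum_{i\le t}x^T\big(g_{[i-1]}Y_iQ_iD_iQ_i'Y_i^Tg_{[i-1]}+nr_i\big)y.$$
The first term is a centered martingale bounded in $L^2$. Hence $\mathbb E|\zeta|\le C+Cn^{-1}\sum_{i<t}\|m_i\|$. As $P(\mathcal O)\ge1/2$, a bound of the same form holds for $\|m_t\|$, and Gronwall's inequality gives $\|m_t\|\le C$.

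The second term of $\zeta$ is now bounded by an average of products of two tame variables. So $\zeta$ is uniformly integrable and $x^Tm_ty=\mathbb E\zeta+o(1)$. For the same reason we may replace $Q_i'$ by $Q_i$, discard $r_i$ and remove $1_{\mathcal O}$. This is (10).

(iv) Since $D_i\to0$ in probability, both relations hold in probability by (11) and exchangeability. The squares of both sides are uniformly integrable by (i) and Lemma 2.1. $\square$

**Theorem 3.1.** *W.h.p. $\widehat\Phi\succeq c$, and boundedly many $\widehat\rho_j$ exceed $\rho_*$. Moreover $\partial_\rho W_\rho\succeq c$, the $\theta_j$ are bounded, and $\max(\widehat\rho_j,\rho_*)-\theta_j\to0$ in probability.*

*Proof.* Let $A_1=\mathbb E((YY^T)[W_*])$. By (2), $A_1\succeq2c_1$ for some $0<c_1\le\delta$. Put $A_2=A_1-c_1$. As $YY^T\succeq H_{\rho_*}$, (4) gives $A_2+UU^T\succeq W_*$. By the Woodbury identity,
$$W_1:=(W_*^{-1}+A_2^{-1}UU^TA_2^{-1})^{-1}\preceq A_2.$$
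The added term has bounded trace, so $\mathbb E((YY^T)[W_1])=A_1+O(1/n)$. Lemma 3.1 gives $\widehat S\succeq c_1/2$ w.h.p. The same bound holds for its Schur complement $2\widehat\Phi+\widehat\Psi$, hence for the diagonal blocks $2\widehat\Phi$.

For fixed $0<h\le1$ we deduce $\widehat M_{\rho+h}-\widehat M_\rho\succeq ch$, and so $\widehat G_{\rho+h}\preceq\widehat G_\rho-ch$ w.h.p. By Lemma 3.2, $G_{\rho+h}\preceq G_\rho-ch+o(1)$. The second derivative is bounded, so a small $h$ yields $\partial_\rho G_\rho\preceq-c$, and thus $\partial_\rho W_\rho\succeq c$.

Put $F_\rho=U^TG_\rho U$ and $\widehat F_\rho=U^T\widehat G_\rho U$. These matrices have fixed size, and
$$\widehat F_\rho-F_\rho=O_P(n^{-1/2}),\qquad\partial_\rho F_\rho\preceq-cF_\rho.\tag{12}$$
If $N\succ0$, then $N-UU^T$ has as many negative eigenvalues as $U^TN^{-1}U$ has eigenvalues above $1$. So, by (1), w.h.p. and for all $\rho\ge\rho_*$,
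$$\Delta_1(\widehat F_\rho)>1,\qquad\widehat\rho_j>\rho\iff\Delta_{j+1}(\widehat F_\rho)>1,\qquad\theta_j>\rho\iff\Delta_{j+1}(F_\rho)>1.\tag{13}$$
W.h.p. $\widehat\rho_1\le C_2$, since $\widehat S$ is bounded and $\widehat\Phi\succeq c$. Then $\Delta_2(F_{C_2})\le1+o(1)$, and $\theta_1\le C_2+1$ by (12). The remaining claims follow from (12) and (13). $\square$

### 3.2 Asymptotic distribution

A sequence is called *asymptotically normal* with given bounded means and covariances if it converges to the corresponding normal law along every subsequence on which these converge. With $\widetilde H_1,\widetilde H_2$ independent copies of $\widetilde H_\rho$, put
$$\mathcal M_\rho=n^{-3/2}\,\mathbb E\big(\widetilde H_1G_\rho\widetilde H_2G_\rho\widetilde H_1G_\rho\widetilde H_2\big),\qquad\mathcal R_s=n(\mathcal P_s-\mathcal G-s\mathcal G\mathcal S\mathcal G)=ns^2\mathcal G\mathcal S\mathcal P_s\mathcal S\mathcal G,$$
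$$\begin{aligned}\gamma_s^{\rho\rho'}(x,y;x',y')={}&s\operatorname{cov}\big(x^T\mathcal P_s^{\rho\rho}(\widetilde H_\rho)y,\ x'^T\mathcal P_s^{\rho'\rho'}(\widetilde H_{\rho'})y'\big)\\&+x^T\mathcal R_s^{\rho\rho'}(yy'^T)x'+x^T\mathcal R_s^{\rho\rho'}(yx'^T)y'.\end{aligned}$$
The matrix $\mathcal M_\rho$ is symmetric. Lemma 2.1 gives $\mathbb E\|Y_1^TAY_2\|_2^4\le Cd^2\|A\|^4$. By Hölder's inequality, applied to $x^T\mathcal M_\rho y$ and to $\operatorname{tr}(A\mathcal M_\rho)$,
$$\|\mathcal M_\rho\|\le C(d/n)^{3/2},\qquad\|\mathcal M_\rho\|_1\le C\sqrt n.\tag{14}$$

**Theorem 3.2.** *Any fixed number of variables $\sqrt n\,x^T(\widehat G_\rho-G_\rho)y$, with $x,y$ deterministic and bounded, are jointly asymptotically normal. Their means are $x^TG_\rho\mathcal M_\rho G_\rho y$, and their covariances are $\gamma_1^{\rho\rho'}(x,y;x',y')$.*

*Proof.* Primes mark objects attached to $\rho'$.

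*Step 1: normality.* Consider finitely many variables $\xi_I(x,y)$, with possibly different $I$ and $\rho$. By Lemma 3.2(iv) and orthogonality of martingale differences, each equals
$$-n^{-1/2}\sum_{i\in I}\mathbb E_i\alpha_i,\qquad\alpha_i=x^Tg_{I\setminus i}(\widetilde H_i-B)g_{I\setminus i}y,$$
up to $o(1)$ in $L^2$. The $|\mathbb E_i\alpha_i|$ are tame, so Lindeberg's condition holds.

The form $\Xi(v,w,v',w')=\operatorname{cov}(v^T\widetilde Hw,v'^T\widetilde H'w')$ is bounded and multilinear. For $i\in I\cap I'$,
$$\mathbb E_{i-1}(\mathbb E_i\alpha_i\,\mathbb E_i\alpha_i')=\mathbb E_{i-1}\Xi(gx,gy,g'x',g'y').\tag{15}$$
Here $g=g_{I\setminus i}$, and $g'$ is built from $I'\setminus i$ after replacing the observations with index above $i$ by new ones. By Lemma 3.2(ii), (15) has variance $O(1/n)$. The martingale central limit theorem shows that the $\xi_I(x,y)$ are jointly asymptotically normal, with mean zero and their own covariances.

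*Step 2: products of two resolvents.* We claim that, for $|I\cap I'|=t$ and $\|A\|\le1$,
$$\|\mathbb E(g_IAg'_{I'})-\mathcal P_{t/n}(A)\|\to0.\tag{16}$$
Let $\epsilon_t$ be the supremum of the left side over such $I,I',A$. Number the common indices $1,\dots,t$, and put $d_i=(\mathbb E_i-\mathbb E_{i-1})g_I$. Then
$$\mathbb E(g_IAg'_{I'})=\mathcal G(A)+\sum_{i\le t}\mathbb E(d_iAd_i')+o(1).$$
Take $g,g'$ as in (15), so that they share $i-1$ observations. By Lemma 3.2(iv),
$$n\,x^T\mathbb E(d_iAd_i')y=n^{-1}\mathbb E\big(x^Tg\widetilde H_i(gAg')\widetilde H_i'g'y\big)+o(1).$$
By Lemma 3.2(ii), $n^{-1}\|Y_i^T(gAg'-\mathbb E(gAg'))Y_i\|_2\to0$ in $L^2$. We may therefore replace $gAg'$ by its mean. With $s=(i-1)/n$, the expression becomes
$$x^T\mathbb E\big(g\,\mathcal S(\mathbb E(gAg'))\,g'\big)y+o(1)=x^T\mathcal P_s\mathcal S\mathcal P_s(A)y+O(\epsilon_{i-1})+o(1).$$
By (6), $\epsilon_t\le Cn^{-1}\sum_{i<t}\epsilon_i+o(1)$, which proves (16). By duality,
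$$\|\mathbb E(g_Ixx'^Tg'_{I'})-\mathcal P_{t/n}(xx'^T)\|_1\to0.\tag{17}$$

*Step 3: the covariance.* Take $I=I'=[t]$ in (15), and put $\tau=t/n$ and $s=(i-1)/n$. Write $v=gx$, $w=gy$, $v'=g'x'$, $w'=g'y'$, with bars for means. Condition on an independent $Y$, and take the spectral decomposition
$$\widetilde H=n\sum_k\pi_ka_ka_k^T,\qquad\|a_k\|=1,\quad\sum_k|\pi_k|\le C.$$
If $\xi$ is the form attached to $g$, then
$$v^T\widetilde Hw=\bar v^T\widetilde H\bar w+\xi(n^{-1/2}\widetilde H\bar v,y)+\xi(x,n^{-1/2}\widetilde H\bar w)+\sum_k\pi_k\xi(x,a_k)\xi(a_k,y).\tag{18}$$
The first term and the norms of all arguments of $\xi$ are tight.

Replace $(g,g')$ by jointly Gaussian matrices with the same means and covariances. This does not change the limiting joint law of (18) and its primed version. To see this, truncate each value of $\xi$ continuously at a large level. By Lemma 3.2(ii) the resulting error is small in probability, in both models. The joint moments of the truncated expressions are combinations, with bounded total weight, of expectations of bounded continuous functions of finitely many values of $\xi,\xi'$. Step 1 applies to these uniformly.

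In both models $|v^T\widetilde Hw|\le\chi\|v\|\|w\|$, with $\chi$ tame given $v,w$, and all moments of $\|v\|,\|w\|$ are bounded. So the replacement changes $\mathbb E(v^T\widetilde Hw\cdot v'^T\widetilde H'w')$ by $o(1)$. Given $Y$, Isserlis' formula evaluates the Gaussian expectation as
$$\begin{aligned}&\langle\widetilde H,\mathbb Evw^T\rangle\langle\widetilde H',\mathbb Ev'w'^T\rangle+\langle\mathbb Evv'^T,\widetilde H(\mathbb Eww'^T)\widetilde H'\rangle\\&\qquad+\langle\mathbb Evw'^T,\widetilde H(\mathbb Ewv'^T)\widetilde H'\rangle-2(\bar v^T\widetilde H\bar w)(\bar v'^T\widetilde H'\bar w').\end{aligned}$$
Average over $Y$, and use (17) and (6). Since $\operatorname{var}(v^TBw)\to0$, we obtain
$$\begin{aligned}\mathbb E\,\Xi(v,w,v',w')={}&\operatorname{cov}\big(x^T\mathcal P_\tau^{\rho\rho}(\widetilde H)y,\ x'^T\mathcal P_\tau^{\rho'\rho'}(\widetilde H')y'\big)\\&+x^T\partial_s\mathcal R_s(yy'^T)x'+x^T\partial_s\mathcal R_s(yx'^T)y'+o(1).\end{aligned}$$
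Summing over $i\le t$ and dividing by $n$ gives
$$\operatorname{cov}\big(\xi_{[t]}(x,y),\xi'_{[t]}(x',y')\big)=\gamma_{t/n}^{\rho\rho'}(x,y;x',y')+o(1).\tag{19}$$

*Step 4: the mean.* Take $\rho'=\rho$, $g=g_{[i]}$ and $s=i/n$. In (10), write $\sqrt n(g-G)=m_i+\mathring g$. We shall prove
$$x^T\mathbb E(g\mathcal S(\mathring g)g)y=2s\,x^TG\mathcal MGy+o(1).\tag{20}$$
Let $\widetilde H_1,\widetilde H_2$ be independent copies, independent of $g$, and decompose $\widetilde H_1$ as in Step 3. The left side of (20) is $n^{-1}\mathbb E(x^Tg\widetilde H_1\mathring g\widetilde H_1gy)$. Expand both outer factors as $\mathbb Eg+n^{-1/2}\mathring g$.

The linear term in $\mathring g$ has mean zero. The cubic term is
$$\sum_{k,\ell}\pi_k\pi_\ell\,\xi(x,a_k)\xi(a_k,a_\ell)\xi(a_\ell,y).$$
Its law is asymptotically symmetric, by the truncation argument of Step 3. Its modulus is at most
$$C\|Y_1^T(g-\mathbb Eg)x\|\,\|Y_1^T(g-\mathbb Eg)y\|\cdot\|Y_1^T\mathring gY_1/n\|,$$
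a product of two tame variables. So its mean tends to zero.

The two quadratic terms differ by the exchange of $x$ and $y$. Put $z=n^{-1/2}\widetilde H_1Gx$. By (19), the first has mean $\mathbb E\sum_k\pi_k\gamma_s(z,a_k;a_k,y)+o(1)$. The product of means in the covariance contributes $O(n^{-1/2})$, which leaves
$$\frac sn\mathbb E\,z^T\mathcal P_s(\widetilde H_2)\widetilde H_1\mathcal P_s(\widetilde H_2)y+\frac1n\mathbb E\,z^T\mathcal R_s(\widetilde H_1)y+\mathbb E\sum_k\pi_kz^T\mathcal R_s(a_ky^T)a_k.\tag{21}$$

To estimate these terms, put $\omega_x^2=\sum_\ell\|\mathcal S(GY^\ell x^TG)\|_2^2$. Since $\mathbb EYY^T\preceq C$, the mean of $\omega_x^2$ is at most $C$ times the trace of the quadratic form $u\mapsto\|\mathcal S(ux^TG)\|_2^2$. Thus, by Hölder's inequality,
$$\begin{aligned}\mathbb E\omega_x^2&\le Cn^{-2}\mathbb E\big(\operatorname{tr}(\widetilde H_1\widetilde H_2)\,x^TG\widetilde H_1\widetilde H_2Gx\big)\\&\le Cn^{-2}\mathbb E\big(\|Y_1^TY_2\|_2^3\|Y_1^TGx\|\|Y_2^TGx\|\big)\le Cn^{-1/2}.\end{aligned}$$
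By self-adjointness, $\|Y^TG\mathcal S(A)Gx\|\le C\sqrt n\|A\|\omega_x$, even when $A$ depends on $Y$. By (6), the matrices $A_j=(\mathcal P_s-\mathcal G)(\widetilde H_j)$ are bounded. Hence
$$n^{-1/2}\,\mathbb E\,x^TG\mathcal S(A_j)G\widetilde H_jGy=O(n^{-1/4}).\tag{22}$$

In the first term of (21), write $\mathcal P_s(\widetilde H_2)=G\widetilde H_2G+A_2$. The part with $A_2$ on the right is $sn^{-1/2}\mathbb E\,x^TG\mathcal S(\mathcal P_s\widetilde H_2)A_2y$, which is $O(n^{-1/2})$ by (6). The part with $A_2$ on the left only is covered by (22). What remains is $s\,x^TG\mathcal MGy$.

The second term of (21) is also covered by (22), because $n^{-1}\mathcal R_s(\widetilde H_1)=sG\mathcal S(A_1)G$.

The sum in the third term equals $n^{-1}\sum_\ell z^T\mathcal R_s(Y_1^\ell y^T)(Y_1Q_1)^\ell$. By (6), $\|\mathcal R_s(A)\|\le C\|\mathcal S\mathcal G(A)\|_1\le C\sqrt n\|\mathcal S\mathcal G(A)\|_2$. So this sum is at most $C\|z\|\omega_y$ in modulus, and its mean is $O(n^{-1/4})$. This proves (20).

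Now (10) reads
$$m_t=(t/n)^2G\mathcal MG+O\Big(n^{-1}\sum_{i<t}\|\mathcal S(m_i)\|\Big)+o(1).$$
By (6) and (14), $\mathcal S(G\mathcal MG)\to0$. Gronwall's inequality gives $m_n=G\mathcal MG+o(1)$. With Step 1 and (19), this proves the theorem. $\square$

Call a fixed set $\mathcal C$ of consecutive indices a *cluster* if, for $j\in\mathcal C$, we have $\liminf(\theta_j-\rho_*)>0$, and $\sqrt n|\theta_j-\theta_\ell|$ is bounded for $\ell\in\mathcal C$ and tends to infinity for $\ell\notin\mathcal C$. Along subsequences, the effective coefficients that stay away from $\rho_*$ always split into clusters. So no gap between them is assumed.

Put $\vartheta=\theta_{\min\mathcal C}$. For $j\in\mathcal C$, choose $u_j\in\ker B_{\theta_j}$ so that the vectors belonging to a common value $\theta$ are orthonormal for $\partial_\rho W_\rho|_{\rho=\theta}$. This is possible by (12) and (13). Put $x_j=W_{\theta_j}u_j$.

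**Theorem 3.3.** *Assume (A), and let $\rho_*$ be admissible. For every cluster $\mathcal C$,*
$$\big(\sqrt n(\widehat\rho_j-\vartheta)\big)_{j\in\mathcal C}=\Delta\Big(\sqrt n\operatorname{diag}(\theta_j-\vartheta)_{j\in\mathcal C}+\Upsilon^{\mathcal C}\Big)+o_P(1).$$
*The symmetric matrices $\Upsilon^{\mathcal C}$ of the different clusters are jointly asymptotically normal. The entry $\Upsilon^{\mathcal C}_{j\ell}$ has asymptotic mean $u_j^T\mathcal M_\vartheta u_\ell$, and its asymptotic covariance with $\Upsilon^{\mathcal C'}_{j'\ell'}$ is $\gamma_1^{\vartheta\vartheta'}(x_j,x_\ell;x_{j'},x_{\ell'})$.*

*Proof.* Define $\Upsilon_{j\ell}=\sqrt n\,x_j^T(\widehat G_\vartheta-G_\vartheta)x_\ell$. Its limit law is given by Theorem 3.2.

Put $f_j=U^Tu_j$, so that $x_j=Uf_j$ and $F_{\theta_j}f_j=f_j$. If $\theta_j\ne\theta_\ell$, divide the identity $u_j^T(B_{\theta_j}-B_{\theta_\ell})u_\ell=0$ by $\theta_j-\theta_\ell$. Together with the normalization, this gives, for $j,\ell\in\mathcal C$,
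$$-f_j^T(\partial F_\vartheta)f_\ell=u_j^T(\partial W_\vartheta)u_\ell+o(1)=\delta_{j\ell}+o(1).$$

As $\widehat M_\rho$ is concave in $\rho$, the matrix $\widehat F_\rho$ is convex in $\rho$ w.h.p. Its difference quotients at $\vartheta$ on the scale $n^{-1/2}$ therefore lie between those at $\vartheta\pm\eta$. Let $n\to\infty$, use (12), and let $\eta\to0$. For each fixed $h$ we get
$$\sqrt n(\widehat F_{\vartheta+h/\sqrt n}-\widehat F_\vartheta)=h\,\partial F_\vartheta+o_P(1).$$
On the vectors $f_j$, the form $\sqrt n(\widehat F_{\vartheta+h/\sqrt n}-I)$ thus has matrix
$$\sqrt n\operatorname{diag}(\theta_j-\vartheta)+\Upsilon-h+o_P(1).\tag{23}$$

By (12) and (13), $\sqrt n(\Delta_{\ell+1}(F_\vartheta)-1)$ tends to $+\infty$ for $0\le\ell<\min\mathcal C$ and to $-\infty$ for $\ell>\max\mathcal C$. For $\ell=0$, use $\Delta_1(F_{\vartheta+1})\ge1-o(1)$. Since $(F_\vartheta-I)f_j=O(n^{-1/2})$, the corresponding eigenvectors are asymptotically orthogonal to the $f_j$ and complete them to a basis.

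In this basis the off-diagonal block of the form is $O_P(1)$, and the complementary diagonal block has inverse $o_P(1)$. The Schur complement is therefore still (23). By (13), w.h.p., $\sqrt n(\widehat\rho_j-\vartheta)>h$ holds exactly when (23) has at least $j-\min\mathcal C+1$ positive eigenvalues. As $\Upsilon$ is tight, a finite grid of values of $h$ gives the result. $\square$

**Corollary 3.1.** *Let $\{j\}$ be a cluster, put $u=u_j$, and evaluate all objects at $\theta_j$. Let $\Theta$ solve $\Theta=uu^T+G\mathcal S(\Theta)G$. Then $\sqrt n(\widehat\rho_j-\theta_j)$ is asymptotically normal with mean $u^T\mathcal Mu$ and variance*
$$\operatorname{var}\langle\widetilde H,\Theta\rangle+2\,\mathbb E\big(u^T\widetilde H(\Theta-uu^T)\widetilde Hu\big).$$

*Proof.* We have $\Theta=\mathcal P_1(x_jx_j^T)$ and $\mathcal R_1=n\mathcal G\mathcal S(\mathcal P_1-\mathcal G)$. $\square$

## 4 Two explicit cases

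### 4.1 Case of a dimension small relative to the sample size

Let $D=\sum_kX_kX_k^T$. Nkiet's limit law is governed by the covariance of
$$Z=XX^T-D-\tfrac12(DT+TD).$$

**Theorem 4.1.** *Assume (A), $q=o(n)$ and $\max_{i\le n}\|X^{(i)}\|^2=o_P(n)$. Let $\rho_*>-1$, and suppose that, for some $\varepsilon>0$, boundedly many $\rho_j$ exceed $\rho_*-\varepsilon$. Then $\rho_*$ is admissible and*
$$\theta_j=\max(\rho_j,\rho_*)+O(q/n)+o(n^{-1/2}).$$
*In each cluster $u_j=\sqrt{2+\vartheta}\,(\beta_j,0)+o(1)$, where the $\beta_j\in\mathbb R^q$ are orthonormal and $(T-\vartheta)\beta_j\to0$. The $\Upsilon_{j\ell}$ have asymptotic mean zero and the asymptotic covariances of the $\beta_j^TZ\beta_\ell$.*

*Proof.* Choose $\Omega$ so that $\|Y\|_2^2=o(n)$ on it. Before truncation, $H_\rho$ has mean
$$B_\rho^0=\operatorname{diag}\big((\rho-T)/(2+\rho),\,J_\rho\big).$$
For $W\succeq c$, Lemma 2.1 gives
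$$\|\mathcal B_\rho(W)-B_\rho^0\|\le Cq/n+CP(\Omega^c)^{1/2}.$$
So (4) holds with $W_*$ a small multiple of $I$, and $UU^T$ a large multiple of a spectral projector of $B^0_{\rho_*}$ of bounded rank. Weyl's inequality gives the estimate for $\theta_j$.

Second derivatives being bounded, $\partial W_\rho=(2+\rho)^{-2}\operatorname{diag}(2+T,I)+o(1)$. This gives the form of $u_j$. Further, $\mathcal S\to0$ for the operator and trace norms, $Q=J_\rho+o(1)$, and $\mathcal M\to0$ by (14). So the covariances reduce to those of $-u_j^TH_\vartheta u_\ell$. Up to $o(1)$ in $L^2$, this variable equals $\beta_j^T(XX^T-(1+\vartheta)D)\beta_\ell$, and hence $\beta_j^TZ\beta_\ell$. $\square$

**Remark 4.1.**

1) If $q=o(\sqrt n)$, the norm condition follows from (A) by Markov's inequality, and $\rho_j$ may replace $\theta_j$. For a fixed law every $\rho_*>-1$ is admissible, and a coefficient equal to $-1$ is estimated exactly. We thus recover Theorem 3.3 of Nkiet (2017) under its own moment assumption.

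2) The proof of admissibility only needs $q+\|X\|^2\le\varepsilon'n$ on $\Omega$, with $\varepsilon'$ small in terms of $\varepsilon$, $\rho_*$ and (A). So Theorem 3.3 also covers proportional dimension with $T$ of full rank and $K$ growing.

### 4.2 Case of cross-covariances of bounded rank

Let $K$ be fixed and $p_k/n\to c_k\in(0,1)$. For $\sigma>0$, put
$$b_k(\sigma)=\tfrac12\Big(1-\sigma+\sqrt{(1-\sigma)^2+4c_k\sigma}\Big),\qquad\Lambda(\sigma)=\sigma-1+\sum_kb_k(\sigma),\qquad\rho_+=\inf_{\sigma>0}\Lambda(\sigma).$$

**Theorem 4.2.** *Assume (A), that $T$ has bounded rank, and that $\max_{i\le n,\,k}\big|\|X_k^{(i)}\|^2-p_k\big|=o_P(n)$.*

*(i) Every $\rho_*>\rho_+$ is admissible.*

*(ii) Take the admissibility data constructed in (i), and fix $\rho>\rho_*$. Let $\sigma$ be the largest root of $\Lambda(\sigma)=\rho$, and put $a_k=1-b_k(\sigma)$ and $L=\operatorname{diag}\big(\sqrt{a_k/(\sigma-a_k)}\,I_{p_k}\big)$. For large $n$, we have $\theta_j>\rho$ if $\liminf\Delta_j(LTL)>1$, and $\theta_j\le\rho$ if $\limsup\Delta_j(LTL)<1$.*

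*(iii) If $X$ is Gaussian, no $\rho_*<\rho_+$ is admissible.*

*Proof.* Choose $\Omega$ so that $\|X_k\|^2/n\to c_k$ uniformly on it. Put $\lambda=1+\rho$, and multiply $H$ and $W$ by $2+\rho$. Suppose that the upper block of $W$ is $\operatorname{diag}(w_kI_{p_k})$ and its lower block is the identity. Put
$$b_k=\frac{\lambda c_k}{w_k+\lambda c_k},\qquad a_k=1-b_k,\qquad\sigma=\lambda-\sum_kb_k.$$
Then $n^{-1}X^T(\operatorname{diag}(w_kI)+\lambda D/n)^{-1}X\to1-\sigma/\lambda$. Hence $W+H/n\succeq c$ on $\Omega$ if $\sigma>0$. In that case (2) gives
$$\mathcal B_\rho(W)=\operatorname{diag}\big((\bar Q_{k\ell}V_{k\ell})_{k,\ell},\,Q^0\big)+o(1),\qquad\bar Q=\lambda\big(\operatorname{diag}(a)-aa^T/\sigma\big),\tag{24}$$
where $Q^0=\lim Q(\Gamma)$ is invertible and has one negative eigenvalue. Moreover
$$\bar Q_{kk}-w_k=\lambda a_k(1-a_k/\sigma-c_k/b_k).$$
The last factor increases with $b_k$ and $\sigma$, and vanishes when $b_k=b_k(\sigma)$.

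(i) Take $\rho=\rho_*$ and $\sigma_0$ with $\Lambda(\sigma_0)<\rho_*$. Choose the $w_k$ so that each $b_k$ is slightly larger than $b_k(\sigma_0)$. Then $\sigma>\sigma_0$ and $\bar Q_{kk}>w_k$. The remaining blocks in (24) have bounded rank, so (4) holds for a suitable $U$.

(ii) By Lemma 2.1(ii), (24) is unaffected by bounded perturbations of $W$ of bounded rank that preserve the positivity bounds. So it applies to each iterate in Theorem 2.1, and by uniform convergence to $W_\rho$. There $\bar Q_{kk}=w_k$, that is, $b_k=b_k(\sigma)$ and $\Lambda(\sigma)=\rho$.

We have $\sigma>\sigma_0$ at $\rho_*$ by monotonicity, and for larger $\rho$ by continuity. As $\Lambda$ is convex, $\sigma$ is the largest root. The upper block of (24) is then congruent to $I-LTL$ by a fixed scaling of each set, and Weyl's inequality concludes.

(iii) The nonzero numbers $1+\widehat\rho_j$ are the nonzero eigenvalues of the sum of the projectors onto the row spaces of the $K$ centered data matrices. Up to bounded rank, these are independent uniformly distributed projectors in dimension $n-1$. The spectral distribution of such a sum tends to the free additive convolution $\mu$ of the Bernoulli laws with parameters $c_k$ (Voiculescu (1991); Bao et al. (2024, Theorem 1.9)).

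The $R$-transform of the $k$-th law at $1/\sigma$ is $b_k(\sigma)$. Thus $1+\Lambda(1/G_\mu(\lambda))=\lambda$ for large $\lambda$, where $G_\mu$ is the Cauchy transform. By analyticity this holds everywhere to the right of the support, so the support reaches $1+\rho_+$. The number of $\widehat\rho_j$ above any $\rho_*<\rho_+$ is therefore unbounded, and Theorem 3.1 excludes admissibility. $\square$

**Remark 4.2.** The hypotheses hold in the model of Yang (2022), by Rosenthal's inequality. They also hold for arbitrarily coupled log-concave sets with $T$ of bounded rank, by the thin-shell inequality of Guédon and Milman (2011).

Suppose that all $c_k$ equal $c_0<1-1/K$. Parametrizing (ii) by $L^{-2}=\varrho$ shows that, if
$$\rho_j\to\varrho>\sqrt{\frac{c_0(K-1)}{1-c_0}},\qquad\text{then}\qquad\theta_j\to\varrho+\frac{c_0(1+\varrho)(K-1-\varrho)}{\varrho}>\rho_+$$
for $\rho_*$ close enough to $\rho_+$. Theorem 3.3 then gives the fluctuations of $\widehat\rho_j$. For $K=2$, these are the threshold and the limit found by Bao et al. (2019) for Gaussian data.

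## References

Bai, Z., Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* 32.

Bao, Z., Hu, J., Pan, G., Zhou, W. (2019). Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. *Ann. Statist.* 47.

Bao, Z., Hu, J., Xu, X., Zhang, X. (2024). Spectral statistics of sample block correlation matrices. *Ann. Statist.* 52; arXiv:2207.06107.

Batson, J., Spielman, D., Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.

Benaych-Georges, F., Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* 1.

Bykhovskaya, A., Gorin, V. (2023). High-dimensional canonical correlation analysis. arXiv:2306.16393.

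Chafaï, D., Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields* 170.

Cheng, C., Montanari, A. (2024). Dimension free ridge regression. *Ann. Statist.* 52.

Fan, Z., Ma, R., Paquette, E., Wang, Z. (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.

Guédon, O., Milman, E. (2011). Interpolating thin-shell and sharp large-deviation estimates for isotropic log-concave measures. *Geom. Funct. Anal.* 21.

Kettenring, J. R. (1971). Canonical analysis of several sets of variables. *Biometrika* 58.

Knowles, A., Yin, J. (2014). The outliers of a deformed Wigner matrix. *Ann. Probab.* 42.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121.

Morales-Jimenez, D., Johnstone, I. M., McKay, M. R., Yang, J. (2021). Asymptotics of eigenstructure of sample correlation matrices for high-dimensional spiked models. *Statist. Sinica* 31.

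Nkiet, G. M. (2017). Asymptotic theory of multiple-set linear canonical analysis. arXiv:1704.06428.

Pu, Z., Zhang, X., Hu, J. (2026). Asymptotic theory for sample canonical direction alignment in high-dimensional spiked CCA. arXiv:2606.09153.

Srivastava, N., Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41.

Voiculescu, D. (1991). Limit laws for random matrices and free products. *Invent. Math.* 104.

Yang, F. (2022). Limiting distribution of the sample canonical correlation coefficients of high-dimensional random vectors. *Electron. J. Probab.* 27.
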